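# The Price of Convexity in Eliciting Smooth Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many statistics are defined as minimizers of smooth non-convex losses with $k$ parameters. It has been open how many parameters a *convex* loss needs to recover such a statistic exactly, and, for infinite outcome spaces, whether finitely many suffice. We show that, under uniform smoothness and non-degeneracy conditions, the statistic is a function of the minimizer of a strongly convex loss in finite dimension. For well-conditioned risks, the dimension is $k(k+3)/2+O(k\ln\nu)$, where $\nu$ bounds the third derivatives, whatever the number of outcomes. Against arbitrary convex losses, the term $k(k+3)/2$ is exactly optimal, and a nearly logarithmic dependence on $\nu$ is necessary even for $k=1$. For smooth strongly convex or definable losses, the quadratic gap persists when the statistic is regular on all distributions.

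## 1 INTRODUCTION

Let $\mathcal Y$ be an outcome space and $\mathcal P$ a convex set of distributions on $\mathcal Y$. A loss $\ell:\mathbb R^k\times\mathcal Y\to\mathbb R$ *elicits* the statistic
$$\Gamma(P):=\operatorname*{arg\,min}_{u\in\mathbb R^k}\ \mathbb E_{y\sim P}\,\ell(u,y),\qquad P\in\mathcal P .$$
The loss is often smooth but not convex, as for nonlinear regression coefficients or means on manifolds. One then seeks a convex surrogate $L:\mathbb R^d\times\mathcal Y\to\mathbb R$ whose minimizers determine $\Gamma(P)$. The least such $d$ is the *convex elicitation complexity* of $\Gamma$.

For $k=1$, with $\mathcal P$ the set of all distributions on a finite $\mathcal Y$, convexity is free under a smoothness condition (Finocchiaro and Frongillo, 2018). In general, its cost is an open question in the theory of elicitation complexity (Frongillo and Kash, 2021; Finocchiaro et al., 2021). The standard lower bound cannot exceed $k$ for a statistic defined by $k$ estimating equations. The standard upper bound is $|\mathcal Y|-1$, obtained by eliciting the whole distribution.

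In this paper, we show that the cost is quadratic for well-conditioned smooth statistics. We regress the Hessian of $\ell$ together with the parameter, in coordinates where the regression term cancels the negative curvature of every individual loss. This works near a known estimate of $\Gamma(P)$, and we show that the same convex loss can also compute that estimate. We then prove lower bounds in two regimes: *(i)* when $\mathcal P$ is a convex subset of the simplex, and *(ii)* when it is the whole simplex.

**Organization of the paper.** Section 2 gives the background and Section 3 our assumptions. Sections 4 and 5 state the upper and lower bounds. The appendices contain complete proofs.

## 2 PRELIMINARIES

### 2.1 Additional Notations

We write $\ell_P(u):=\mathbb E_P\,\ell(u,y)$, and similarly $L_P$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $B(R)$ is the closed centered ball of radius $R$. The space of symmetric matrices is $\mathbb S^k$, and
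$$d_k:=\dim(\mathbb R^k\times\mathbb S^k)=k(k+3)/2 .$$
All functions of $y$ are measurable.

### 2.2 Convex Elicitation in a Nutshell

**Definition 1** (Finocchiaro et al., 2021). A loss $L:\mathbb R^d\times\mathcal Y\to\mathbb R$, convex in its first argument, is a *convex surrogate* for $\Gamma$ if there is a link $\psi:\mathbb R^d\to\mathbb R^k$ such that, for every $P\in\mathcal P$, the function $L_P$ has a minimizer and every minimizer $x$ satisfies $\psi(x)=\Gamma(P)$. The least such $d$ is $\mathrm{elic}_{\rm cvx}(\Gamma)$.

The link is arbitrary, and $L$ need not be differentiable. The standard lower bound rests on the following fact.

**Lemma 1** (Flats; Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). *Let $\mathcal Y$ be finite and let $x$ minimize $L_p$. There are subgradients $g_y\in\partial L(x,y)$ with $\sum_yp_yg_y=0$. The point $x$ then minimizes $L_q$ for every distribution $q$ with $\sum_yq_yg_y=0$.*

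### 2.3 Related Work

Elicitation complexity goes back to Lambert et al. (2008), and Agarwal and Agarwal (2015) connected elicitation to surrogate risk minimization. Frongillo and Kash (2021) show that complexity with respect to identifiable statistics is at most complexity with respect to strongly convex losses. Our upper bound is a converse for regular statistics. Jia (2026) separates identification from elicitation for central moments by studying the affine pieces of the Bayes risk. Those pieces also appear in our Theorem 2, but that separation does not concern convexity.

Our construction uses several familiar ideas. Lifting $vv^\top$ to a matrix variable is the basis of semidefinite relaxation (Shor, 1987), and Hessians serve as control variates in Gower et al. (2018). Localizers are continuous statistical query algorithms (Kearns, 1998), close to conditional elicitation (Emmer et al., 2015). We combine them through hierarchical weights (cf. Attouch, 1996). Theorem 3 uses an adversary in the spirit of Sikorski (1982). Theorem 4 exploits a relaxation gap like that of the matrix cube problem (Ben-Tal and Nemirovski, 2002).

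## 3 REGULAR STATISTICS AND LOCALIZERS

**Assumption 1.** There are $R,\mu>0$ and $\nu\ge0$ such that:

1. Each $\ell(\cdot,y)$ is $C^2$, and $\ell,\nabla\ell,\nabla^2\ell$ are bounded on bounded sets, uniformly in $y$.
2. Each $\nabla^2\ell(\cdot,y)$ is $\nu$-Lipschitz on $B(5R)$.
3. For each $P\in\mathcal P$, the risk $\ell_P$ has a unique minimizer $\Gamma(P)\in B(R)$, and $\nabla^2\ell_P(\Gamma(P))\succeq\mu I$.

We then call $\Gamma$ *regular*, and we set $\varepsilon:=\min\{R,\ \mu/(40\nu)\}$.

**Definition 2.** A *localizer with $Q$ queries* consists of functions $f_t:\mathbb R^{t-1}\times\mathcal Y\to\mathbb R$ for $t\le Q$, and $c:\mathbb R^Q\to B(R)$. They are bounded and uniformly continuous in their real arguments, uniformly in $y$. For every $P\in\mathcal P$, the answers $z_t(P):=\mathbb E_Pf_t(z_{<t}(P),y)$ satisfy
$$|c(z(P))-\Gamma(P)|\le\varepsilon .$$

A localizer thus finds $\Gamma(P)$ to one fixed accuracy from adaptively chosen expectations. Local boundedness and local equicontinuity suffice: the true answers then lie in a box, so we can clip the arguments to that box and project $c$ onto $B(R)$.

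## 4 UPPER BOUNDS ON CONVEX ELICITATION COMPLEXITY

Our general theorem turns any localizer into an exact surrogate.

**Theorem 1.** *For any regular $\Gamma$ and any localizer with $Q$ queries, there is a convex surrogate of dimension $d_k+Q$. It is $C^2$ and strongly convex with bounded Hessian, uniformly in $y$, and its link is Lipschitz. In particular, for some $C<\infty$, all $x$ and all $P\in\mathcal P$,*
$$|\psi(x)-\Gamma(P)|^2\le C\,\big(L_P(x)-\min L_P\big).$$

*Proof idea* (full proof in Appendix A). Given a center $c$ near $\Gamma(P)$ and a smoothed version $M(c,y)$ of $\nabla^2\ell(c,y)$, consider
$$S(v,X;c,y):=\ell(c+v,y)+\frac\lambda2\Big\|X+\frac{vv^\top}{2\lambda}-M(c,y)\Big\|_F^2 .\tag{1}$$
Minimizing the expectation over $X\in\mathbb S^k$ leaves $\ell_P(c+v)$ plus a constant, so the added term creates no bias. Yet it replaces the curvature $\nabla^2\ell(\cdot,y)$ by approximately $X$, which is positive definite near the optimum. The queries that produce $c$ are added with much larger weights. ∎

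We now instantiate the localizer. For $\kappa\ge1$, let $\xi:=2+\kappa+\nu R/\mu$.

**Corollary 1.** *Let $\Gamma$ be regular. Each condition below is required for all $P\in\mathcal P$.*

*(i) If $\nu R\le\mu/40$, then $\mathrm{elic}_{\rm cvx}(\Gamma)\le d_k$.*

*(ii) If, for a fixed $\gamma>0$, we have $\ell_P(u)\ge\min\ell_P+\gamma$ whenever $u\in B(R)$ and $|u-\Gamma(P)|\ge\varepsilon$, then $\mathrm{elic}_{\rm cvx}(\Gamma)<\infty$.*

*(iii) If $\|\nabla^2\ell_P\|\le\kappa\mu$ and $|\nabla\ell_P|^2\ge2\mu(\ell_P-\min\ell_P)$ on $\mathbb R^k$, then*
$$\mathrm{elic}_{\rm cvx}(\Gamma)\le d_k+O(k\kappa\ln\xi).$$

*(iv) If $\|\nabla^2\ell_P\|\le\kappa\mu$ and $\langle\nabla\ell_P(u),u-\Gamma(P)\rangle\ge\mu|u-\Gamma(P)|^2$ on $B(2R)$, then*
$$\mathrm{elic}_{\rm cvx}(\Gamma)=O(k^2\ln\xi).$$

*Proof.* See Appendix B. ∎

No bound involves $|\mathcal Y|$ or a target accuracy. Case (ii) allows spurious local minima. It also covers the Fréchet mean of data in a fixed ball of a Hadamard manifold, including the Karcher mean of positive definite matrices. Indeed, in normal coordinates, half the squared distance is smooth and has excess risk at least $\frac12|u-\Gamma(P)|^2$.

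## 5 LOWER BOUNDS

In all examples below, $\mathcal Y$ is finite, $\ell$ is $C^\infty$, and $\Gamma(P)$ is the only critical point of $\ell_P$. Hence $\Gamma$ is elicitable and identifiable in dimension $k$.

### 5.1 When $\mathcal P$ Is a Convex Subset of the Simplex

**Theorem 2.** *For any $k\ge1$, there is a regular statistic with $(R,\mu,\nu)=(1,\frac12,0)$, satisfying (iii) and (iv) with $\kappa=3$, such that $\mathrm{elic}_{\rm cvx}(\Gamma)=d_k$.*

*Proof idea* (full proof in Appendix C). The statistic solves a symmetric linear system. With fewer than $d_k$ parameters, a flat reaches a singular system. A fixed-point argument shows that nearby flats cover a neighborhood of that system, although some systems in this neighborhood have no solution. ∎

**Theorem 3.** *For any $m\ge3$, there is a regular statistic with $k=1$, $(R,\mu)=(2,\frac12)$ and $\nu=m^{O(m)}$, satisfying (iii) and (iv) with $\kappa=3$, such that $\mathrm{elic}_{\rm cvx}(\Gamma)\ge m-1$.*

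*Proof idea* (full proof in Appendix D). We intersect sublevel sets of the surrogate regret at $m$ scales. Each scale yields a new linear functional that nearly vanishes along one final flat. ∎

Thus Corollary 1(i) is exactly optimal. Under (iii), with fixed $\kappa\ge3$ and $\ln\xi=o(k)$, the worst-case complexity is $(\frac12+o(1))k^2$. For $k=1$ and fixed $\kappa\ge 3$, it lies between $\Omega(\ln\xi/\ln\ln\xi)$ and $O(\ln\xi)$. In particular, no bound in terms of $k$ alone exists.

### 5.2 When $\mathcal P$ Is the Whole Simplex

Theorems 2 and 3 use the fact that a convex surrogate remains convex for distributions outside $\mathcal P$. The quadratic gap also arises when there are no such distributions.

**Definition 3.** A convex surrogate is *tame* if every nonempty open subset of the simplex contains a nonempty open set on which the minimizer $x$ and the subgradients $g_y$ of Lemma 1 can be chosen as $C^1$ functions of $p$.

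Strongly convex $C^2$ surrogates are tame by the implicit function theorem. So are surrogates definable in an o-minimal expansion of the real field, by definable choice and $C^1$ cell decomposition (van den Dries, 1998). These include all losses built from finitely many polynomials, maxima, exponentials and logarithms.

**Theorem 4.** *For any large $k$, there is a statistic in $\mathbb R^k$, regular on the set of all distributions over $O(k^5)$ outcomes, whose least tame surrogate dimension $d$ satisfies*
$$\tfrac12k^2-O\big(k^{3/2}\sqrt{\ln k}\big)\le d\le\tfrac12k^2+O(k\ln k).$$

*Proof idea* (full proof in Appendix E). We use random indefinite Hessians whose average is positive definite whenever the expected gradient vanishes. A tame surrogate must express them as rescaled positive semidefinite matrices of small average trace, plus corrections from a $d$-dimensional space. ∎

## 6 CONCLUSION

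For well-conditioned smooth statistics, convexity raises the number of parameters from $k$ to about $k^2/2$ in the worst case. Our results concern dimension only. The condition number of our surrogate is exponential in $Q$, and we claim no computational speedup.

We have not determined the exact joint dependence on $k$, $\kappa$ and $\nu$. On the whole simplex, it also remains open whether Theorem 4 holds without tameness and whether any dependence on $\nu$ is needed.

### References

- Agarwal, A. and Agarwal, S. (2015). On consistent surrogate risk minimization and property elicitation. *COLT*.
- Attouch, H. (1996). Viscosity solutions of minimization problems. *SIAM J. Optim.*
- Ben-Tal, A. and Nemirovski, A. (2002). On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.*
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
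- Emmer, S., Kratz, M. and Tasche, D. (2015). What is the best risk measure in practice? *Journal of Risk*.
- Finocchiaro, J. and Frongillo, R. (2018). Convex elicitation of continuous properties. *NeurIPS*.
- Finocchiaro, J., Frongillo, R. and Waggoner, B. (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.
- Frongillo, R. and Kash, I. (2021). Elicitation complexity of statistical properties. *Biometrika*.
- Gower, R., Le Roux, N. and Bach, F. (2018). Tracking the gradients using the Hessian. *AISTATS*.
- Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*
- Jia, J. (2026). An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009.
- Karimi, H., Nutini, J. and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*.
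- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM*.
- Lambert, N., Pennock, D. and Shoham, Y. (2008). Eliciting properties of probability distributions. *EC*.
- Ramaswamy, H. and Agarwal, S. (2016). Convex calibration dimension for multiclass loss matrices. *JMLR*.
- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Shor, N. (1987). Quadratic optimization problems. *Soviet J. Comput. Syst. Sci.*
- Sikorski, K. (1982). Bisection is optimal. *Numer. Math.*

## A PROOF OF THEOREM 1

We first treat a given center, and then show how to stack several losses.

**Lemma 2.** *There is a function $\tilde S(v,X;c,y)$, of class $C^2$ in $(v,X,c)$, with the following properties, uniformly in $y$ and $c\in B(R)$. It is strongly convex in $(v,X)\in\mathbb R^k\times\mathbb S^k$. Its Hessian and its gradient in $c$ are bounded. If $P\in\mathcal P$ and $|c-\Gamma(P)|\le2\varepsilon$, the minimizer of $\mathbb E_P\tilde S$ over $(v,X)$ satisfies $c+v=\Gamma(P)$.*

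*Proof.* Let $M(\cdot,y)$ be the convolution of $\nabla^2\ell(\cdot,y)$ with a smooth density supported in $B(\varepsilon)$. On $B(R)$, it and its derivatives are bounded uniformly in $y$, say $\|M\|\le\beta$. For $|v|\le4\varepsilon$,
$$\|\nabla^2\ell(c+v,y)-M(c,y)\|\le5\nu\varepsilon\le\mu/8.\tag{2}$$

*Local convexity.* Define $S$ by (1) with $\lambda:=16\varepsilon^2/\mu$. Its second derivative in the direction $(a,A)$ is
$$a^\top\big(\nabla^2\ell(c+v,y)-M(c,y)\big)a+a^\top\Big(X+\frac{vv^\top}{2\lambda}\Big)a+\lambda\Big\|A+\frac{av^\top+va^\top}{2\lambda}\Big\|_F^2 .$$
On $\mathcal O:=\{|v|<4\varepsilon,\ X\succ\frac\mu4I\}$, the first two terms sum to at least $\frac\mu8|a|^2$. Since $v$ is bounded, the whole form is uniformly positive definite on $\mathcal O$.

*The stationary point.* The gradient of $\mathbb E_PS$ vanishes at
$$v^*=\Gamma(P)-c,\qquad X^*=\mathbb E_PM(c,y)-v^*v^{*\top}/(2\lambda).$$
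If $|v^*|\le2\varepsilon$, then (2) gives $X^*\succeq(\mu-\frac\mu8-\frac\mu8)I$. Hence $(v^*,X^*)$ lies in the compact convex set
$$\mathcal C:=\{|v|\le2\varepsilon,\ \tfrac{3\mu}4I\preceq X\preceq\beta I\}\subset\mathcal O .$$

*Extension.* Let $\chi$ be a smooth function of $w=(v,X)$, compactly supported in $\mathcal O$ and equal to $1$ on an open set $\mathcal N\supset\mathcal C$. The set $\mathcal C$ is the intersection of the closed balls containing it. By compactness, finitely many of them, with centers $w_i$ and radii $r_i$, have their intersection inside $\mathcal N$.

Let $g:\mathbb R\to\mathbb R$ be smooth, convex, zero on $(-\infty,0]$ and affine on $[1,\infty)$, with $g'>0$ on $(0,\infty)$. Put $\Psi(w):=\sum_ig(|w-w_i|^2-r_i^2)$. Its Hessian is bounded and dominates $2\sum_ig'(|w-w_i|^2-r_i^2)I$, so it is uniformly positive definite outside $\mathcal N$. Moreover, $\nabla\Psi=0$ on $\mathcal C$.

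For large $K$, the function $\tilde S:=\chi S+K\Psi$ is therefore strongly convex everywhere. The point $(v^*,X^*)$ remains stationary for $\mathbb E_P\tilde S$, so it is the unique minimizer. The derivative bounds hold because $\chi$ has compact support and $\Psi$ does not depend on $c$. ∎

**Lemma 3.** *Let $h_t(x_1,\dots,x_t;y)$, for $t\le T$, be $C^2$ in $x$, with $\|\nabla^2h_t\|\le B$, $|\nabla_{x_{<t}}h_t|\le B$ and $\nabla^2_{x_t}h_t\succeq\sigma I\succ0$. For small $\vartheta>0$, the loss $L:=\sum_t\vartheta^th_t$ is strongly convex. At the minimizer of $L_P$, we have $|\nabla_{x_t}\mathbb E_Ph_t|\le2B\vartheta$ for all $t$, and $\nabla_{x_T}\mathbb E_Ph_T=0$.*

*Proof.* Let $C:=B+2B^2/\sigma$. Young's inequality gives $\nabla^2h_t[a,a]\ge\frac\sigma2|a_t|^2-C|a_{<t}|^2$. For $\vartheta\le\min\{\frac12,\frac\sigma{8C}\}$, summing yields $\nabla^2L[a,a]\ge\frac\sigma4\sum_t\vartheta^t|a_t|^2$. At the minimizer,
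$$\nabla_{x_t}\mathbb E_Ph_t=-\sum_{s>t}\vartheta^{s-t}\,\nabla_{x_t}\mathbb E_Ph_s,$$
which gives the other two claims. ∎

*Proof of Theorem 1.* Mollify $f_t$ and $c$ at radius $\delta$. The resulting $\tilde f_t$ and $\tilde c$ have bounded derivatives and converge uniformly as $\delta\to0$. Let $G>0$ bound all $|f_t|$. Choose a smooth compactly supported $b$ with $b(z)=z$ near $[-G,G]$ and $|b''|\le1/(2G)$, which exists by rescaling. Define
$$h_t:=\tfrac12z_t^2-b(z_t)\tilde f_t(z_{<t},y)\quad(t\le Q),\qquad h_{Q+1}:=\tilde S(v,X;\tilde c(z),y).$$
Lemma 3 applies. Let $L$ be the resulting loss, and let $(z^*,v^*,X^*)$ minimize $L_P$.

As a function of $z_t$, the expectation $\mathbb E_Ph_t$ is $\frac12$-strongly convex with minimizer $\mathbb E_P\tilde f_t(z_{<t},y)$. Therefore
$$|z_t^*-\mathbb E_P\tilde f_t(z^*_{<t},y)|\le4B\vartheta .$$
Choose first $\delta$ and then $\vartheta$ small. By uniform continuity and induction on $t$, the vector $z^*$ is as close to $z(P)$ as desired, uniformly in $P$. We can thus ensure $|\tilde c(z^*)-\Gamma(P)|\le2\varepsilon$.

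The last block is exactly stationary, so Lemma 2 gives $\tilde c(z^*)+v^*=\Gamma(P)$. Take $\psi(z,v,X):=\tilde c(z)+v$. This link is Lipschitz, and the regret bound follows from strong convexity. ∎

## B PROOF OF COROLLARY 1

*(i)* Here $\varepsilon=R$, so $c=0$ is a localizer with no query.

*(ii)* Take a finite net $(u_j)$ of $B(R)$ such that $\min_j\ell_P(u_j)\le\min\ell_P+\gamma/2$ for all $P$. Query $z_j=\ell_P(u_j)$, and average the $u_j$ with weights proportional to $(\min_iz_i+\gamma/2-z_j)_+$. Only points within $\varepsilon$ of $\Gamma(P)$ receive positive weight.

*(iii)* A gradient costs $k$ queries. Run gradient descent from $0$ with step $1/(\kappa\mu)$. The assumed Polyak–Łojasiewicz inequality makes each step multiply the excess risk by at most $1-1/\kappa$. It also implies $\ell_P(u)-\min\ell_P\ge\frac\mu2|u-\Gamma(P)|^2$ (Karimi et al., 2016). Hence $|u_T-\Gamma(P)|^2\le\kappa R^2e^{-T/\kappa}$, and $T=O(\kappa\ln\xi)$ steps suffice.

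*(iv)* We use a continuous form of the Levin–Newman center-of-gravity method. Let $\varepsilon':=\varepsilon/(2\kappa)$ and $K_1:=B(2R)$, and fix a small $\zeta>0$. At the centroid $u_t$ of $K_t$, query $z_t=\nabla\ell_P(u_t)$ and set
$$K_{t+1}:=K_t\cap\{w:\langle z_t,w-u_t\rangle\le\zeta\}.$$
For arbitrary answers, $K_{t+1}$ contains a neighborhood of $u_t$. By dominated convergence, the centroids depend continuously on the answers.

Suppose that $|u_t-\Gamma(P)|\ge\varepsilon'$ for all $t\le T$. If $|w-\Gamma(P)|\le\varepsilon'/\kappa$, then
$$\langle z_t,w-u_t\rangle\le\mu\varepsilon'|u_t-\Gamma(P)|-\mu|u_t-\Gamma(P)|^2\le0 ,$$
so this ball survives every cut. A half-space through the centroid keeps at most a fraction $1-1/e$ of the volume (Grünbaum, 1960). The extra slab has width $\zeta/|z_t|\le\zeta/(\mu\varepsilon')$. For $\zeta$ small, independently of $P$, we get $\operatorname{vol}K_{t+1}\le\frac23\operatorname{vol}K_t$. This is impossible once $T>k\ln(2R\kappa/\varepsilon')/\ln(3/2)$.

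Hence some answer satisfies $|z_t|\le\kappa\mu\varepsilon'=\mu\varepsilon/2$. Put $\omega_t:=(\mu\varepsilon-|z_t|)_+$ and
$$c:=\frac{\sum_t\omega_tu_t}{\max\{\sum_t\omega_t,\ \mu\varepsilon/2\}} .$$
For the true answers, $c$ is a convex combination of points with $|u_t-\Gamma(P)|\le|z_t|/\mu<\varepsilon$. The number of queries is $kT=O(k^2\ln\xi)$. ∎

## C PROOF OF THEOREM 2

Let $E:=\mathbb R^k\times\mathbb S^k$. Let $\mathcal Y$ consist of $d_k+1$ affinely independent points of $E$ whose convex hull contains $\{(b,M):|b|\le3,\ \|M\|\le4\}$. Identify a distribution with its mean, and extend $q\mapsto L_q(x)$ affinely to $E$. Set
$$\ell(u,(b,M)):=\tfrac12u^\top Mu-b^\top u,\qquad\mathcal P:=\{|b|\le\tfrac12,\ \|M-I\|\le\tfrac12\}.$$
Then $\Gamma(b,M)=M^{-1}b$ has the stated parameters, and Corollary 1(i) gives the upper bound. Suppose that a convex surrogate $L$ has dimension $d<d_k$.

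**Step 1: faces.** For each $\rho$, the set of $p\in\mathcal P$ for which $L_p$ has a minimizer in $B(\rho)$ is closed. By Baire's theorem, one of these sets contains an open ball $U$. The function $H(q):=\min_{|x|\le\rho}L_q(x)$ is concave and continuous on $E$.

The projected relative interiors of the upper faces of its hypograph partition $E$ into relatively open convex sets on which $H$ is affine. Every relatively open convex set on which $H$ is affine lies in one of them (Rockafellar, 1970, Theorem 18.2). Let $F(q)$ be the one containing $q$.

Let $q\in U$, with minimizer $x\in B(\rho)$. The affine function $q'\mapsto L_{q'}(x)$ dominates $H$ and equals it at $q$, hence on $F(q)$. Thus $\Gamma$ is constant on $F(q)\cap U$. This set is relatively open in $F(q)$, so
$$M\,\Gamma(q)=b\qquad\text{for all }(b,M)\in F(q).\tag{3}$$

**Step 2: each face reaches a singular matrix.** Let $p=(b,M)\in U$. By Lemma 1, a minimizer $x\in B(\rho)$ stays optimal within the simplex along a line through $p$, with direction $(\dot b,\dot M)\ne0$. By (3), $\dot b=\dot M\,\Gamma(p)$, so $\dot M\neq0$. Normalize so that $\|\dot M\|=1$ and $-1$ is an eigenvalue of $\dot M$.

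The points $p+t(\dot b,\dot M)$ with $|t|<2$ lie in the simplex, hence in $F(p)$. For some $t\in(0,\frac32]$, the matrix $M+t\dot M$ is singular. Call the corresponding point $p'$.

**Step 3: a uniform family of flats.** Fix linear coordinates on $E$. A *type* consists of a subset $J$ of the coordinates, an integer $N$, and a rational polytope $T\subset\mathbb R^J$ with $0\in\operatorname{int}T$. Given a type, let $\mathcal A(q)$ be the set of linear maps $A:\mathbb R^J\to\mathbb R^{J^c}$ with $\|A\|\le N$ such that $H$ is affine on $\{q+(At,t):t\in T\}$.

For $A\in\mathcal A(q)$ and $t\in\operatorname{int}T$, we have $q+(At,t)\in F(q)$. It follows that $\mathcal A(q)$ is convex. The map $\mathcal A$ has a closed graph because $H$ is continuous.

Every $p\in U$ has a type for which $\dim F(p)=|J|$ and $p'=p+(A_pt',t')$, with $A_p\in\mathcal A(p)$ and $t'\in\operatorname{int}T$. There are countably many types. By Baire's theorem, the points of one type are dense in an open ball $U'\subset U$. By compactness, $\mathcal A(q)\ne\emptyset$ for every $q\in U'$. Fix $p\in U'$ of this type.

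**Step 4: the faces cover a neighborhood of $p'$.** Choose $\tau>0$ such that $q_s:=p+(s,0)\in U'$ whenever $|s|\le\tau$. Let $q''=p+(s'',t'')$ be near $p'$, so that $t''\in\operatorname{int}T$. Kakutani's theorem, on the product of $B(\tau)$ and a large ball, gives a fixed point of
$$(s,w)\mapsto\{\operatorname{proj}_{B(\tau)}w\}\times\{s''-At'':A\in\mathcal A(q_s)\}.$$
If $|w|\le\tau$, then $s+At''=s''$, and so $q''\in F(q_s)$.

Otherwise, $|s|=\tau$ and $s=\lambda(s''-At'')$ for some $\lambda\in[0,1]$. Suppose that this happens along a sequence $q''\to p'$. A subsequential limit gives $|s|=\tau$, $A\in\mathcal A(q_s)$ and
$$s+A(\lambda t')=A_p(\lambda t').$$
Then $F(q_s)$ meets $F(p)$, so $q_s\in F(p)$. But $F(p)-p$ lies in the graph of $A_p$, which forces $s=0$, a contradiction.

Hence, by (3), the system $Mu=b$ is solvable for every $(b,M)$ near $p'=(b',M')$. Take $e\in\ker M'\setminus\{0\}$. Since $b'$ lies in the range of the symmetric matrix $M'$, the system $M'u=b'+\delta e$ has no solution for $\delta\neq0$. This contradiction shows that $d\ge d_k$. ∎

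## D PROOF OF THEOREM 3

We use the following fact twice.

$(*)$ If $j+1$ vectors $v_i$ are each within distance $\delta$ of a subspace of dimension at most $j$, then $\|\sum_ic_iv_i\|\le\delta\sum_i|c_i|$ for some $c\ne0$.

To see this, take a linear dependence among the approximating vectors.

**The statistic.** Let $\gamma:=1/(2000m^2)$, $\omega_j:=\gamma^j$, $n:=24m^2/\omega_m$ and $N:=7m(2/\gamma^2)^m$. Let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\theta'\le2$. Define $\phi:\mathbb R\to\mathbb R^{n+1}$ by
$$\phi_0(u):=1,\qquad\phi_i(u):=\theta(nu-i+1)/(4n)\quad(1\le i\le n).$$
Then $\|\phi\|_1\le\frac54$ and $\|\phi'\|_1\le\frac12$.

Let $\mathcal Y$ be the vertex set of a simplex $\Delta\supset[-N-1,N+1]^{n+1}$ with coordinates $O(nN)$. Identify distributions with their means, and set
$$V(u,q):=u+\langle\phi(u),q\rangle,\qquad\ell(u,y):=\int_0^uV(s,y)\,ds,\qquad\mathcal P:=[-1,1]^{n+1}.$$
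On $\mathcal P$, we have $\partial_uV\in[\frac12,\frac32]$ and $|\Gamma|\le\frac54$. Also $\nu=O(n^2N)=m^{O(m)}$.

Let $L$ be a convex surrogate of dimension $d$. The regret $r_x(q):=L_q(x)-\inf L_q$ is nonnegative, convex and lower semicontinuous on $\Delta$, and finite on $\mathcal P$. Distances between linear functionals are measured in $\|\cdot\|_1$.

**The induction.** For $j=1,\dots,m$, we construct a point $p_j$, with $u_j:=\Gamma(p_j)$, and a convex function $\Phi_{j-1}\ge\|\cdot\|_\infty$ such that
$$\Phi_{j-1}(p_j)\le\frac{j-1}{2m},\qquad Z_j:=\{q:\Phi_{j-1}(q)\le1,\ \Gamma(q)\ge u_j+\omega_j\}\ne\emptyset.\tag{4}$$
Start from $p_1:=0$ and $\Phi_0:=\|\cdot\|_\infty$. Then $u_1=0$ and $(-1,0,\dots,0)\in Z_1$. All intervals $[u_j,u_j+\omega_j]$ below lie in $[0,1]$.

Let $x_j$ minimize $L_{p_j}$, and let $s_j$ attain $h_j:=\min_{Z_j}r_{x_j}$. We have $h_j>0$, because $\Gamma(s_j)\ne\psi(x_j)$. Put
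$$\Phi_j:=\max\{\Phi_{j-1},\,r_{x_j}/h_j\},\qquad C_j:=\{q\in\Delta:r_{x_i}(q)<h_i\text{ for all }i\le j\}.$$

*A separating functional.* The convex set $C_j$ contains $p_j\in\operatorname{int}\mathcal P$. By the definition of $h_j$, we have $\Gamma<u_j+\omega_j$ on $C_j\cap\mathcal P$, and hence $V(u_j+\omega_j,\cdot)>0$ there. Fenchel duality gives a vector $w_j$ such that
$$A_j(q):=V(u_j+\omega_j,q)+\langle w_j,q\rangle-\|w_j\|_1\ge0\qquad\text{on all of }C_j.\tag{5}$$
Since $\|p_j\|_\infty\le\frac12$ and $V(u_j+\omega_j,p_j)\le\frac32\omega_j$, evaluating at $p_j$ gives $\|w_j\|_1\le3\omega_j$. The linear part $a_j$ of $A_j$ therefore satisfies $\|a_j-\phi(u_j)\|_1\le4\omega_j$. Note also that $A_j\le3$ on $\mathcal P$.

*The next point.* Let $j<m$. On the segment from $p_j$ to $p_j+(s_j-p_j)/(2m)$, we have $\Phi_j\le j/(2m)$. At its endpoint, $V(u_j,\cdot)\le-\omega_j/(4m)$. Hence $\Gamma$ takes on this segment every value in $I_j:=[u_j,\,u_j+\omega_j/(6m)]$.

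The interval $I_j$ contains $j+2$ multiples of $1/n$ with gaps at least $\omega_j/(24m^2)$. The $j+1$ successive increments of $\phi$ have disjoint supports and norms at least $\omega_j/(96m^2)$. By $(*)$, one of these points $u$ satisfies
$$\operatorname{dist}\big(\phi(u),\operatorname{span}(a_1,\dots,a_j)\big)\ge\omega_j/(192m^2)\ge8\omega_{j+1}.$$
Choose $p_{j+1}$ on the segment with $\Gamma(p_{j+1})=u$. Then $s_j\in Z_{j+1}$, so (4) persists.

**Independence.** For $2\le j\le m$, let $e_j:=(a_j-a_{j-1})/\omega_j$. By construction, $\|e_j\|_1\le5/\gamma$, and $e_j$ is at distance at least $4$ from $\operatorname{span}(e_2,\dots,e_{j-1})$. For any coefficients $c_i$, the norms $\sigma_j:=\|\sum_{i\le j}c_ie_i\|_1$ satisfy $|c_j|\le\sigma_j/4$, and so $\sigma_{j-1}\le2\sigma_j/\gamma$. Therefore
$$\sum_j|c_j|\le m(2/\gamma)^m\Big\|\sum_jc_je_j\Big\|_1.\tag{6}$$

**The final flat.** By Lemma 1, $x_m$ is optimal on $(p_m+\mathcal T)\cap\Delta$ for a subspace $\mathcal T$ of codimension at most $d$. Let $\delta\in\mathcal T$ with $\|\delta\|_\infty\le N$. On the segment between $p_m-\delta$ and $p_m+\delta$, each $r_{x_i}$ is affine and nonnegative. Its value at the midpoint is less than $h_i/2$, so both endpoints belong to every $C_j$.

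Now (5) gives $|\langle a_j,\delta\rangle|\le3$. By norm duality, each $a_j$ is within $3/N$ of $\mathcal T^\perp$, and each $e_j$ is within $6/(N\gamma^m)$ of it. If $d\le m-2$, then $(*)$ and (6) give $N\le6m(2/\gamma^2)^m$, contrary to the choice of $N$. ∎

## E PROOF OF THEOREM 4

Fix a smooth radial cutoff $\chi$, with a profile independent of $k$, equal to $1$ on $B(\frac12)$ and to $0$ outside $B(1)$. For $N\in\mathbb S^k$ and $\rho>0$, let $\eta_N(u):=\frac12\chi(u/\rho)\,u^\top Nu$. There is an absolute constant $C_0\ge1$ such that its $j$-th derivative has norm at most $C_0\rho^{2-j}\|N\|$, for $j=1,2,3$.

### E.1 The Random Matrices

Let $\sigma:=c_0/\sqrt{\ln k}$ for a small absolute constant $c_0$, and let $r:=\lceil32k^{3/2}/\sigma\rceil$. Let $\mathrm{up}(N)\in\mathbb R^{k(k-1)/2}$ list the entries of $N$ above the diagonal.

Consider triples $\zeta=(O,\Pi,\theta)$, where $O$ is a $k\times k$ orthogonal matrix, $\Pi$ is a rank-$r$ orthogonal projection of $\mathbb R^{k(k-1)/2}$, and $\theta\in[0,1]^{k(k-1)/2}$. With $\circ$ the entrywise product, define
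$$\delta_\zeta(N):=\min_{Z\succeq0,\ \operatorname{tr}Z\le2k}\big|\Pi\big(\mathrm{up}(O^\top NO)-\theta\circ\mathrm{up}(Z)\big)\big| .$$
Let $\mathcal Y:=\{0,\dots,k\}\times\{1,\dots,k^4\}\times\{\pm\}$. We call the first coordinate $i(y)$ the *group* of $y$.

**Lemma 4.** *For large $k$, there are matrices $N_y\in\mathbb S^k$, with $N_{(i,j,-)}=-N_{(i,j,+)}$, such that:*

*(a) $\|N_y\|\le\sqrt k$ for every $y$;*

*(b) every average of $k+1$ of them, one from each group, has norm at most $1/(4C_0)$;*

*(c) for every $\zeta$, at most a quarter of the outcomes satisfy $\delta_\zeta(N_y)\le1$.*

*Proof.* Draw the $N_{(i,j,+)}$ independently from the Gaussian orthogonal ensemble with off-diagonal variance $\sigma^2$. Let $T$ be any centered symmetric Gaussian matrix with $\operatorname{Var}(e^\top Te)\le2s^2$ for all unit vectors $e$. A $\frac14$-net of the sphere gives
$$\mathbb P(\|T\|>2t)\le2\cdot9^k\,e^{-t^2/(4s^2)}.\tag{7}$$
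For (a), apply (7) with $s=\sigma$ and $t=4\sigma\sqrt k$, and take a union bound over outcomes. For (b), use $s=\sigma/\sqrt{k+1}$ and $t=1/(8C_0)$, and take a union bound over the $(2k^4)^{k+1}$ choices. For small $c_0$, both properties hold with probability $1-o(1)$.

For (c), fix $\zeta$ and one matrix $N$. The vector $w:=\Pi\,\mathrm{up}(O^\top NO)$ has law $\mathcal N(0,\sigma^2\Pi)$. Let $T$ be symmetric with zero diagonal and $\mathrm{up}(T)=\theta\circ w$. Then (7) applies with $s=\sigma$. With probability at least $7/8$, we have $\|T\|\le8\sigma\sqrt k$ and $|w|^2\ge\sigma^2r/2$. In that case, every admissible $Z$ satisfies
$$\langle w,\theta\circ\mathrm{up}(Z)\rangle=\tfrac12\operatorname{tr}(TZ)\le8\sigma k^{3/2}\le|w|^2/2 ,$$
so $\delta_\zeta(N)\ge|w|/2>2$.

By Hoeffding's inequality, applied to each sign, the probability that more than a quarter of the outcomes have $\delta_\zeta(N_y)\le2$ is at most $2e^{-k^5/32}$. Under (a), $\delta_\zeta(N_y)$ is $O(k)$-Lipschitz in $\zeta$, for the operator norm on $O,\Pi$ and the supremum norm on $\theta$. A union bound over a net of size $e^{O(k^4\ln k)}$ proves (c). ∎

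### E.2 The Statistic and the Upper Bound

Let $a_0,\dots,a_k\in\mathbb R^k$ be the projections of the basis vectors of $\mathbb R^{k+1}$ onto the sum-zero hyperplane. Put $\gamma:=1/(4C_0(k+1))$, $\rho:=\gamma/(4C_0\sqrt k)$ and
$$\ell(u,y):=\tfrac12|u-a_{i(y)}|^2+\eta_{N_y}(u).$$
For a distribution $P$, let $\bar a$ and $\bar N$ be the means of $a_{i(y)}$ and $N_y$. Then $\nabla\ell_P(u)=u-\bar a+\nabla\eta_{\bar N}(u)$, with $|\nabla\eta_{\bar N}|\le\gamma/4$.

The number $|\bar a|$ is the Euclidean distance from the group weights to the uniform weights. Thus (a), (b) and convexity give $\|\bar N\|\le1/(4C_0)+(k+1)|\bar a|$. There are two cases.

- If $|\bar a|\le\gamma$, then $\|\nabla^2\eta_{\bar N}\|\le\frac12$ everywhere, so $\ell_P$ is $\frac12$-strongly convex.
- If $|\bar a|>\gamma$, the gradient does not vanish on $B(\rho)$. The only critical point is $\bar a$, where the Hessian is $I$.

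Since $\ell_P$ is coercive, $\Gamma$ is regular on the whole simplex, with $R=1$, $\mu=\frac12$ and $\nu=O(k^2)$. Gradient descent from $0$ with unit step halves the error at each step in the first case, and is exact after one step in the second. Theorem 1 therefore gives a tame surrogate of dimension $d_k+O(k\ln k)$.

### E.3 The Lower Bound

Let $L$ be a tame surrogate of dimension $d$. Put $n:=|\mathcal Y|$, $M_y:=I+N_y$ and $\bar M(q):=\sum_yq_yM_y$. At the uniform distribution, $\bar M=I$ and $\Gamma=0$. Work in a neighborhood of it where
$$q_y\le\frac3{2n},\qquad|\Gamma(q)|<\frac\rho2,\qquad\|M_y\bar M(q)^{-1}-M_y\|_F\le1,\tag{8}$$
and where the $k\times n$ matrix $V(q)$ with columns $V_y(q):=M_y\Gamma(q)-a_{i(y)}$ has rank $k$.

Pass to an open subset carrying $C^1$ selections $x(q)$ and $G(q)=(g_y(q))_y$. Extend these maps and $\Gamma$ to positive multiples of $q$ by scale invariance, so that derivatives are taken in $\mathbb R^n$. Differentiating $V(q)q=0$ and $G(q)q=0$ gives
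$$\bar M\,D\Gamma=-V,\qquad\sum_yq_y\,Dg_y=-G.\tag{9}$$

**Step 1: factoring $V$.** Let $\Lambda_y(q):=L(x(q),y)$. The subgradient inequalities at two nearby points show that $\Lambda$ is $C^1$, with $D\Lambda=G^\top Dx$. Moreover, $\Lambda$ is the gradient of the concave function $q\mapsto\min L_q$. Hence $D\Lambda$ is symmetric and negative semidefinite.

Shrink the open set so that $D\Lambda$ has constant rank. If $\Lambda(q)=\Lambda(q')$, then $x(q)$ is optimal for $q'$, so $\Gamma(q)=\Gamma(q')$. The constant rank theorem and (9) give $\ker D\Lambda\subset\ker V$. The matrix $W:=(D\Lambda)^+V^\top$, defined with the pseudoinverse, is therefore continuous in $q$ and satisfies $D\Lambda\,W=V^\top$. Equivalently,
$$V_y(q)=A(q)\,g_y(q),\qquad\text{where }A:=W^\top(Dx)^\top.\tag{10}$$

**Step 2: convexity of each loss.** Fix a distribution $p$ in the open set, and let $K_y:=(Dx)^\top Dg_y$ at $p$. For any closed cycle $q_i=p+t\delta_i$, summing subgradient inequalities gives
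$$\sum_i\big\langle g_y(q_i)-g_y(p),\ x(q_{i+1})-x(q_i)\big\rangle\le0 .$$
Dividing by $t^2$ and letting $t\to0$ yields $\sum_i(\delta_{i+1}-\delta_i)^\top K_y\delta_i\le0$. A cyclically monotone linear map is symmetric and positive semidefinite (Rockafellar, 1970, §24). Thus $K_y\succeq0$. By (9), $\sum_yp_yK_y=-D\Lambda$.

**Step 3: decomposing the Hessians.** By (10),
$$V_y(p+t\delta)-V_y(p)-A(p+t\delta)\big(g_y(p+t\delta)-g_y(p)\big)=\big(A(p+t\delta)-A(p)\big)g_y(p).$$
As a family indexed by $y$, the right side lies in the closed subspace $\{(Cg_y(p))_y:C\in\mathbb R^{k\times d}\}$. Divide by $t$, let $t\to0$, and take for $\delta$ each column of $W$. We obtain a linear map $\mathcal L:\mathbb R^d\to\mathbb R^{k\times k}$ such that
$$M_y\,D\Gamma\,W=W^\top K_yW+\mathcal L(g_y)\qquad\text{for all }y.$$
Averaging under $p$ gives $\bar M\,D\Gamma\,W=S$, where $S:=-W^\top D\Lambda\,W$. The matrix $S$ is positive definite, because $D\Lambda\,W=V^\top$ is injective. Hence
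$$M_y\bar M^{-1}=W^\top K_yW\,S^{-1}+\mathcal L(g_y)S^{-1}.\tag{11}$$

**Step 4: applying Lemma 4.** Write $S=O\operatorname{diag}(s)O^\top$ with $s_1\le\dots\le s_k$. Define
$$Z_y:=O^\top S^{-1/2}W^\top K_yWS^{-1/2}O\succeq0,\qquad\theta_{ab}:=\sqrt{s_a/s_b}\le1\quad(a<b).$$
Then $\sum_yp_y\operatorname{tr}Z_y=k$. By Markov's inequality and (8), at least a third of the outcomes satisfy $\operatorname{tr}Z_y\le2k$. By (11), all vectors
$$\mathrm{up}(O^\top M_y\bar M^{-1}O)-\theta\circ\mathrm{up}(Z_y)$$
lie in one subspace of dimension at most $d$.

If $d\le k(k-1)/2-r$, some rank-$r$ orthogonal projection $\Pi$ annihilates this subspace. Since $\mathrm{up}(I)=0$, (8) then gives $\delta_{(O,\Pi,\theta)}(N_y)\le1$ for at least a third of the outcomes. This contradicts Lemma 4(c). Therefore
$$d>\frac{k(k-1)}2-r=\frac{k^2}2-O\big(k^{3/2}\sqrt{\ln k}\big).\qquad∎$$
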